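# THE ORDER OF THE SPLITTING ERROR IN ℓ1-TV IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Li and Ng replace the isotropic ℓ1-TV model by a model with two quadratic penalty terms, which they solve by alternating minimization and continuation. For a fixed image and blur, we determine how fast the penalized minimizers approach the ℓ1-TV minimizer as the smoothing scale $\mu$ tends to zero. If that minimizer is unique, the error is either $O(\mu)$ or of exact order $\mu^\theta$, where $\theta$ is one of $2/3,4/7,8/15,\dots$. Each of these orders occurs in an explicit denoising problem for every fidelity weight $2<\lambda\le1+\sqrt2$, and the images are binary when $\lambda=1+\sqrt2$. Thus $1/2$ is the best exponent valid for all images. The same exponent limits continuation in $\mu$ with exact subproblem solves. One schedule gives error $O(\sqrt{\log n/n})$ after $n$ iterations on every coercive problem. For each $\delta>0$, however, there is a binary image on which no schedule with divergent sum gives $O(n^{-1/2-\delta})$.

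**Keywords:** image restoration, ℓ1 norm, total variation, quadratic penalty, continuation, lower bound

## 1. Introduction.

Let $g\in\mathbb R^{N^2}$ be an $N\times N$ image that has been blurred by a matrix $H$ and corrupted by noise. For impulsive noise, a standard restoration is a minimizer of

$$F(u)=\lambda\|Hu-g\|_1+\|u\|_{TV},\qquad \|u\|_{TV}=\sum_a|(\nabla u)_a|.\tag{1.1}$$

Here $\lambda>0$, $a=(j,k)$ runs over the pixels, $|\cdot|$ is the Euclidean norm, and
$$(\nabla u)_a=(u_{a+e_1}-u_a,\ u_{a+e_2}-u_a),\qquad e_1=(1,0),\quad e_2=(0,1).$$
A difference that leaves the image is set to zero. We assume throughout that $\mathrm{Null}(H)\cap\mathrm{Null}(\nabla)=\{0\}$. Then $F$ is coercive and attains its minimum $F^*$ on a compact set $S$.

In [5], Guo, Li and Ng proposed to minimize instead

$$\mathcal J(w,f,u)=\|Hf-w\|_2^2+\alpha_1\|f-u\|_2^2+\alpha_2\|w-g\|_1+\alpha_3\|u\|_{TV}.\tag{1.2}$$

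The model (1.1) is recovered in the limit

$$\alpha_1=\alpha>0,\qquad\alpha_2=2\lambda\mu,\qquad\alpha_3=2\mu,\qquad\mu\to0.\tag{1.3}$$

(Large values of $\alpha_2$ are suggested in [5], but with $\alpha_3$ fixed they force $w=g$ and leave an ℓ2 data term.) We write $(w_\mu,f_\mu,u_\mu)$ for any minimizer of (1.2) with the parameters (1.3), and call $\operatorname{dist}(u_\mu,S)$ the splitting error.

### 1.1. Penalty Approximations of the ℓ1-TV Model.

**1.1.1. Splitting Methods.** In [1], Aujol *et al.* used a quadratic penalty for ℓ1-TV denoising. In [15], Yang *et al.* treated deblurring by penalizing auxiliary variables for the residual and the gradient. Both [15] and [5] use continuation in their experiments, but their convergence theorems concern fixed parameters.

**1.1.2. Smoothing and Exact Regularization.** Smoothing changes the objective by $O(\mu)$, as in Nesterov [10], and adds a quadratic term to the dual problem. For polyhedral problems, which include anisotropic TV, this dual regularization is exact and the primal error is $O(\mu)$; see Mangasarian and Meyer [8] and Madsen and Nielsen [7]. In [4], Friedlander and Tseng gave upper bounds for the regularization error of general convex programs under a Hölder growth condition.

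**1.1.3. Error Bounds.** The arguments of Tseng [13] and of Zhou and So [16] for group norms give quadratic growth of $F$, and hence a splitting error $O(\sqrt\mu)$. Error bounds with exponents $2^{-d}$ are due to Wang and Pang [14] for convex quadratic inequalities and to Sturm [12] for matrix inequalities. The classical extremal system is the chain $t_{i+1}^2\le t_i$. Basu and Mohammad-Nezhad [2] used Puiseux expansions to bound convergence rates of central paths. We borrow these ideas. The difficulty in (1.1) is that the gradient stencil is prescribed. We know of no earlier ℓ1-TV problem whose splitting error was shown to exceed $O(\mu)$.

### 1.2. Outline.

Our aim is to find the possible orders of the splitting error and the limit that they place on continuation. Put

$$\theta_d=\frac{2^d}{2^{d+1}-1},\qquad\text{so that}\quad\theta_0=1,\quad\theta_1=\tfrac23,\quad\theta_2=\tfrac47,\quad\theta_d\downarrow\tfrac12 .$$

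Section 2 recalls the algorithm. In Section 3, for any blur, we show that a problem with a unique minimizer has splitting error either $O(\mu)$ or of exact order $\mu^{\theta_d}$ with $1\le d<3N^2$. We also give a continuation schedule with error $O(\sqrt{\log n/n})$.

Section 4 contains the examples, which have $H=I$ and $2<\lambda\le1+\sqrt2$. For each $d\ge1$, an image of side $d+9$ attains the order $\theta_d$. On this image no schedule with $\sum\mu_n=\infty$ converges with an exponent above $\theta_d$. The lower bounds persist in every image that contains it as a patch. Section 5 lists what remains open.

## 2. The Iterative Algorithm.

We say that a vector field $p=(p^x,p^y)$ is *attached* to $u$ if $|p_a|\le1$ and $(\nabla u)_a=|(\nabla u)_a|\,p_a$ for all $a$. The subgradients of the total variation at $u$ are the images $s=\nabla^Tp$ with $p$ attached to $u$. Away from the boundary,

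$$s_a=p^x_{a-e_1}+p^y_{a-e_2}-p^x_a-p^y_a.\tag{2.1}$$

A *schedule* is any sequence of positive numbers $\mu_n$. It need not be monotone, and it may be chosen during the run. The parameters $\alpha$ and $\lambda$ stay fixed. With $A=H^TH+\alpha I$ and exact subproblem solves, iteration $n$ of the algorithm in [5] is as follows.

**Step 1.** $f^{(n)}=A^{-1}(H^Tw^{(n-1)}+\alpha u^{(n-1)})$.

**Step 2.** $w^{(n)}=Hf^{(n)}-\mu_nq^{(n)}$, where $q^{(n)}\in\lambda\,\partial\|\cdot\|_1(w^{(n)}-g)$. This is soft thresholding about $g$.

**Step 3.** $u^{(n)}=f^{(n)}-(\mu_n/\alpha)s^{(n)}$, where $s^{(n)}=\nabla^Tp^{(n)}$ and $p^{(n)}$ is attached to $u^{(n)}$.

The entries of $q^{(n)}$ and $s^{(n)}$ are bounded by $\lambda$ and $4$ respectively, and

$$f^{(n+1)}=f^{(n)}-\mu_nA^{-1}(H^Tq^{(n)}+s^{(n)}).\tag{2.2}$$

A minimizer of (1.2) is a fixed point for constant $\mu$. Its multipliers $(q_\mu,p_\mu)$ therefore belong to the compact convex set
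$$\mathcal C=\{(q,p):\ |q_a|\le\lambda,\ |p_a|\le1,\ H^Tq+\nabla^Tp=0\},$$
and

$$Hu_\mu-w_\mu=\mu Mq_\mu,\qquad M=I+HH^T/\alpha.\tag{2.3}$$

Since $\lambda\|w_\mu-g\|_1+\|u_\mu\|_{TV}\le F^*$, we have $F(u_\mu)\le F^*+O(\mu)$. In particular, the minimizers are bounded for $0<\mu\le1$.

## 3. The Error Analysis.

In this section, $c$ and $C$ denote positive constants that may depend on $H,g,\lambda,\alpha$. We use three standard facts.

* **Hoffman's bound [6].** The distance to a nonempty polyhedron is at most a constant times the violation of a given finite system of linear inequalities defining it.
* **Semialgebraic curves [3].** A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $t>0$ either vanishes near $0$ or is asymptotic to $bt^\gamma$ as $t\downarrow0$, with $b\ne0$.
* **The Alexandrov–Mignot theorem [11].** If $v$ is a finite convex function, then for almost every $g$ it is differentiable at $g$, and its subgradients at $g'$ equal $\nabla v(g)+O(\|g'-g\|_2)$ as $g'\to g$.

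For $(q,p)\in\mathcal C$ and any $u$,
$$F(u)\ge\langle q,Hu-g\rangle+\langle p,\nabla u\rangle=-\langle q,g\rangle .$$
Thus $G(q):=F^*+\langle q,g\rangle$ is nonnegative on $\mathcal C$. It vanishes at the multipliers of any minimizer of $F$. Put $\psi(q)=\frac12\langle Mq,q\rangle$, and let $(q_0,p_0)$ minimize $\psi$ over $\mathcal C\cap\{G=0\}$. Define
$$B(u,w)=\lambda\|w-g\|_1-\langle q_0,w-g\rangle+\|u\|_{TV}-\langle p_0,\nabla u\rangle\ \ge0 .$$
Note that $B(u,Hu)=F(u)-F^*$. The first lemma follows the pattern of [13, 16].

**Lemma 3.1.** *On each bounded set, $\operatorname{dist}(u,S)^2\le C\big(B(u,w)+\|Hu-w\|_2^2\big)$.*

*Proof.* Up to factors $\lambda$, $B$ is a sum of terms $|z|-\langle\pi,z\rangle$ with $|\pi|\le1$. Let $K(\pi)=\{0\}$ if $|\pi|<1$, and $K(\pi)=\mathbb R_+\pi$ if $|\pi|=1$. In the first case the term is at least $(1-|\pi|)|z|$. In the second it equals $\big|z-|z|\pi\big|^2/(2|z|)$ for $z\ne0$. In both cases it vanishes exactly on $K(\pi)$, and it is at least $c\operatorname{dist}(z,K(\pi))^2$ for bounded $z$.

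Hence $S$ is the polyhedron defined by $(Hu-g)_a\in K(q_{0,a}/\lambda)$ and $(\nabla u)_a\in K(p_{0,a})$ for all $a$. Hoffman's bound gives the claim. □

**Lemma 3.2.** *The pair $(q_\mu,p_\mu)$ minimizes $G+\mu\psi$ over $\mathcal C$. Put $\eta_\mu=\psi(q_0)-\psi(q_\mu)$. For small $\mu$,*

$$G(q_\mu)\le\mu\eta_\mu,\qquad\operatorname{dist}(u_\mu,S)^2\le C(\mu\eta_\mu+\mu^2).\tag{3.1}$$

*If $S=\{u^*\}$, then also*

$$G(q_\mu)\le C(\|u_\mu-u^*\|_2^2+\mu^2).\tag{3.2}$$

*Proof.* Let $g_\mu=g+\mu Mq_\mu$. By (2.3), every $(q,p)\in\mathcal C$ satisfies

$$-\langle q,g_\mu\rangle=\langle q,w_\mu-g\rangle+\langle p,\nabla u_\mu\rangle\le\lambda\|w_\mu-g\|_1+\|u_\mu\|_{TV},\tag{3.3}$$

with equality at $(q_\mu,p_\mu)$. Since $g_\mu$ is the gradient of $G+\mu\psi$ at $q_\mu$, the first assertion follows. By convexity of $\psi$,
$$B(u_\mu,w_\mu)=\langle q_0-q_\mu,g_\mu\rangle\le-G(q_\mu)+\mu\eta_\mu .$$
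With Lemma 3.1 this gives (3.1). In particular, $\operatorname{dist}(u_\mu,S)\to0$.

Next, $G(q_\mu)=F(u^*)-\langle q_\mu,Hu^*-g\rangle-\langle p_\mu,\nabla u^*\rangle$ is a weighted sum of terms $|z^*|-\langle\pi,z^*\rangle$. Here $z^*$ is an entry of $Hu^*-g$ or $\nabla u^*$. Let $z$ be the corresponding entry of $w_\mu-g$ or $\nabla u_\mu$. If $z^*\ne0$ and $\mu$ is small, then $\pi=z/|z|$. The term then equals $\frac12|z^*|\,\big|\pi-z^*/|z^*|\big|^2\le C|z-z^*|^2$, which proves (3.2). □

Suppose that $q_0\ne0$. Since $0\in\mathcal C$, we may define
$$\Gamma(t)=\min\{G(q):\ (q,p)\in\mathcal C,\ \psi(q)+t\le\psi(q_0)\},\qquad0\le t\le\psi(q_0).$$
This function is convex and semialgebraic, vanishes at $0$, and is positive elsewhere. Therefore $\Gamma(t)\sim ct^\gamma$ as $t\downarrow0$, for some $\gamma\ge1$.

**Lemma 3.3.** *We have $\gamma=2^m$ for an integer $0\le m\le3N^2$.*

*Proof.* Select minimizers $(q(t),p(t))$ semialgebraically. Let $x(t)$ be $(q(t),p(t),t)$ minus its limit at $t=0$. In the variable $x$, the function $G$ is linear. Each constraint has the form $\ell(x)+|Qx|^2\le b$, with $\ell$ and $Q$ linear and $b\ge0$. An equality counts as two inequalities.

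Gaussian elimination on the leading terms of the coordinate functions gives, for small $t$,
$$x(t)=\sum_{j=1}^rc_j(t)v_j,\qquad c_j(t)\sim t^{\gamma_j},\qquad0<\gamma_1<\dots<\gamma_r,\qquad r\le3N^2+1 .$$
The leading term of a linear map along $x(t)$ comes from the first $v_j$ on which it does not vanish. In particular, both $1$ and $\gamma$ belong to $\mathcal E=\{\gamma_1,\dots,\gamma_r\}$.

*Claim.* Let $\chi:\mathcal E\to(0,\infty)$ be strictly increasing with $\chi(1)=1$, and suppose that $\gamma_i\le2\gamma_j$ implies $\chi(\gamma_i)\le2\chi(\gamma_j)$. Then $\chi(\gamma)\le\gamma$.

To prove this, fix $0<\beta<1$ and consider the curve
$$\tilde x(t)=\sum_jt^{\chi(\gamma_j)^\beta}v_j .$$
For small $t$ it satisfies the constraints with $b>0$. Consider a constraint with $b=0$. If $Q$ vanishes on all $v_j$, the constraint still holds, because the leading coefficient of $\ell$ is unchanged. Otherwise let $j$ be the first index with $Qv_j\ne0$. Feasibility of $x(t)$ shows that there is a first index $i$ with $\ell(v_i)\neq0$, that $\ell(v_i)<0$, and that $\gamma_i\le2\gamma_j$. Then $\chi(\gamma_i)^\beta<2\chi(\gamma_j)^\beta$, so the negative linear term dominates along $\tilde x(t)$.

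Thus $\tilde x(t)$ is feasible for small $t$. Its last coordinate is asymptotic to $t$, and $G$ is of order $t^{\chi(\gamma)^\beta}$ along it. The definition of $\Gamma$ forces $\chi(\gamma)^\beta\le\gamma$. Letting $\beta\to1$ proves the claim.

Now take $\chi(2^y)=2^{\,y+\frac14\sin^2\pi y}$. This map is increasing, fixes $1$ and commutes with doubling. The claim shows that $m=\log_2\gamma$ is an integer.

Finally, suppose that $\mathcal E$ misses $(2^j,2^{j+1}]$ for some $0\le j<m$. The map that fixes the exponents up to $2^j$ and doubles the others then contradicts the claim. Hence $r\ge m+1$. □

**Theorem 3.4.** *For every $H,g,\lambda,\alpha$ there is an integer $0\le d<3N^2$ such that, as $\mu\to0$:*

(i) $\operatorname{dist}(u_\mu,S)\le C\mu^{\theta_d}$;

(ii) *if $d\ge1$ and $S=\{u^*\}$, then $\|u_\mu-u^*\|_2\ge c\mu^{\theta_d}$.*

*For fixed $H,\lambda,\alpha$ and Lebesgue almost every $g$, one can take $d=0$.*

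*Proof.* If $q_0=0$, then $\eta_\mu=0$, and (3.1) gives $d=0$. Otherwise, Lemma 3.2 shows that $G(q_\mu)=\Gamma(\eta_\mu)$ and that $\eta_\mu$ maximizes $\mu t-\Gamma(t)$. Hence
$$c\eta_\mu^\gamma\le G(q_\mu)\le\mu\eta_\mu,\qquad\mu\eta_\mu\ge\max_t\,(\mu t-\Gamma(t)).$$
If $\gamma=1$, then $\eta_\mu=0$ for small $\mu$, and again $d=0$. If $\gamma=2^{d+1}$ with $d\ge0$, these inequalities show that $\eta_\mu$ is of exact order $\mu^{1/(\gamma-1)}$. Both $\mu\eta_\mu$ and $G(q_\mu)$ are then of exact order $\mu^{\gamma/(\gamma-1)}=\mu^{2\theta_d}$. Now (i) and (ii) follow from (3.1) and (3.2).

For the last assertion, let $v(g)=\max_{\mathcal C}\langle-q,g\rangle$. Then $-q_0\in\partial v(g)$, and $-q_\mu\in\partial v(g_\mu)$ by (3.3). For almost every $g$, the Alexandrov–Mignot theorem gives $q_\mu-q_0=O(\mu)$. Hence $\eta_\mu=O(\mu)$, and (3.1) applies. □

The upper bound for continuation uses the standard argument for subgradient methods under quadratic growth [9].

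**Theorem 3.5.** *Let $\mu_n=\log(n+1)/n$. For every $H,g,\lambda,\alpha$ and every initial guess, $\operatorname{dist}(u^{(n)},S)=O(\sqrt{\log n/n})$.*

*Proof.* For $u^*\in S$, the subgradient inequalities in Steps 2 and 3 give
$$\langle H^Tq^{(n)}+s^{(n)},f^{(n)}-u^*\rangle\ge F(f^{(n)})-F^*-C\mu_n .$$
Let $D_n$ be the squared distance from $f^{(n)}$ to $S$ in the norm defined by $A$. By (2.2),
$$D_{n+1}\le D_n-2\mu_n(F(f^{(n)})-F^*)+C\mu_n^2 .$$
Since $\sum\mu_n^2<\infty$, the iterates are bounded. Lemma 3.1 then gives $D_{n+1}\le(1-2c\mu_n)D_n+C\mu_n^2$, where $c$ may depend on the initial guess.

Choose $n_0$ so that $1/n\le c\mu_n\le1/2$ for $n\ge n_0$, and choose $L\ge C/c$ with $D_{n_0}\le L\mu_{n_0}$. If $n\ge n_0$ and $D_n\le L\mu_n$, then $D_{n+1}\le L\mu_n(1-c\mu_n)\le L\mu_{n+1}$. So $D_n=O(\mu_n)$, and $u^{(n)}-f^{(n)}=O(\mu_n)$ by Step 3. □

## 4. Examples and Lower Bounds.

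In this section $H=I$, $2<\lambda\le1+\sqrt2$ and $d\ge1$. Constants depend only on $d,\lambda,\alpha$ unless stated otherwise. We also write $u(a)$ for $u_a$.

### 4.1. The Images.

Let $\omega\in(0,1]$ solve $(1+\omega)/\sqrt{1+\omega^2}=\lambda-1$. Put $\kappa=0$ if $\lambda=1+\sqrt2$, and $\kappa=1/100$ otherwise. In the pixel square $\Omega=[-3,d+5]\times[-d-4,4]$, define
$$P_i=(i,1-i),\qquad Z_i=(i,-i),\qquad T=P_{d+1}.$$
Thus $Z_i+e_1=P_{i+1}$ and $Z_i+e_2=P_i$. Let

$$\begin{aligned}U={}&\big(\{-1,0\}\times\{1,2\}\big)\ \cup\ \big(\{d-2,d-1\}\times\{-d-1,-d\}\big)\\&\cup\ \big(([d+1,d+3]\times[-d-2,-d])\setminus\{T\}\big),\\R={}&\{(j,k):\ 1-d\le k\le2,\ \ \max(2-k,1)\le j\le d+2\}.\end{aligned}$$

Set $u^*=1$ on $U$, $u^*(j,k)=-\kappa\,\omega^{\max(1-k,0)}$ on $R$, and $u^*=0$ elsewhere in $\Omega$. We call $\{P_1,\dots,P_d\}$ the *chain*, and denote the rest of $\Omega$ by $\Omega'$. The pattern $g_d$ equals $1$ on the chain and $u^*$ on $\Omega'$. It is binary when $\lambda=1+\sqrt2$.

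```
   j = -1 0 1 2 3 4 5 6
k = -5  . . . . . # # #
    -4  . . # # . # # #
    -3  . . # # Z T # #
    -2  . . . Z P r r .
    -1  . . Z P r r r .
     0  . Z P r r r r .
     1  # # r r r r r .
     2  # # r r r r r .
```

FIG. 4.1. *The pattern for $d=3$, without its zero margin of width two. The symbols #, r, P and Z mark $U$, $R$, the chain and $Z_0,\dots,Z_d$.*

The following heuristic explains the design and is not used in the proofs. Take $\kappa=0$, give the chain values $x_i\ge0$, and put $x_0=1$ and $x_{d+1}=u(T)$. The part of $F$ that depends on the chain is
$$\sum_{i=0}^d\Big(\sqrt{x_i^2+x_{i+1}^2}-x_i\Big)\approx\sum_{i=0}^d\frac{x_{i+1}^2}{2x_i}.$$
The two blocks near $T$ make the penalty separate $T$ from $Z_d$ by about $\mu$. Balancing the terms with $x_{d+1}\approx\mu$ gives $x_1\approx\mu^{\theta_d}$.

From now on, $g$ is any image that contains $g_d$ as a patch, with coordinates chosen so that the patch is $\Omega$.

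Call $a$ *inner* if $a,a+e_1,a+e_2\in\Omega$. Define a field $p^*$ by
$$p^*(Z_i)=(0,1)\quad(0\le i\le d),\qquad p^*(P_i)=-\frac{(\omega,1)}{\sqrt{1+\omega^2}}\quad(1\le i\le d).$$
At the other inner pixels with $\nabla u^*\ne0$, let $p^*=\nabla u^*/|\nabla u^*|$. Everywhere else let $p^*=0$. Then $p^*$ is attached to $u^*$ at all inner pixels, and $s^*=\nabla^Tp^*$ satisfies

$$s^*=\lambda\ \text{ on the chain},\qquad|s^*|\le2\ \text{ on }\Omega',\qquad s^*=0\ \text{ on the border of }\Omega.\tag{4.1}$$

The first and third statements follow directly from (2.1). For the second, regard each chain pixel $P_i$ as brighter than $Z_i$, $P_i+e_1$ and $P_i+e_2$, and as level with $Z_{i-1}$. Compare other neighbors by $u^*$. In (2.1), a darker neighbor contributes a number in $(0,1]$, a brighter one a number in $[-1,0)$, and a level one zero. It therefore suffices that each pixel of $\Omega'$ has at most two brighter and at most two darker neighbors. There are three cases.

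* A pixel of $U$ lies in a $2\times2$ block of $U$, so it has two level neighbors.
* A pixel of $R$ has a level horizontal neighbor, a vertical neighbor that is not brighter, and at most one darker neighbor.
* Any other pixel has at most one darker neighbor. It has at most two neighbors in $U$, and at most one if it is among $Z_1,\dots,Z_d$.

**Lemma 4.1.** *Let $p$ be attached to $u$, and let $s=\nabla^Tp$. Let $\hat y$ and $y$ be the restrictions of $u-u^*$ to $\Omega$ and $\Omega'$, extended by zero. For inner $a$, put $D_a=\langle p_a-p^*_a,(\nabla\hat y)_a\rangle$. Let $\rho$ be the maximum of $|p-p^*|$ over $Z_0,\dots,Z_d,P_1,\dots,P_d$. Then $D_a\ge0$, and*

$$\langle s,\hat y\rangle\ge\lambda\sum_{i=1}^du(P_i)-2\|y\|_1+\sum_{a\text{ inner}}D_a,\tag{4.2}$$

$$\langle s,y\rangle\ge-(2+4\rho)\|y\|_1.\tag{4.3}$$

*Proof.* Monotonicity of the subdifferential of $|\cdot|$ gives $D_a\ge0$. In $\langle s,\hat y\rangle=\sum_a\langle p_a,(\nabla\hat y)_a\rangle$, the inner pixels contribute $\langle s^*,\hat y\rangle+\sum D_a$.

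Split the other terms into single differences. A difference with both ends in $\Omega$ runs along the border, where $\hat y=u$, so its contribution is nonnegative. A difference with exactly one end $a$ in $\Omega$ contributes at least $-|y_a|$, and each border pixel has at most two such differences. Now (4.1) gives (4.2).

For (4.3), repeat the argument with $y$. The gradients of $y$ and $\hat y$ differ only at the pixels in the definition of $\rho$. At those pixels we use $\langle p-p^*,\nabla y\rangle\ge-\rho|\nabla y|$, together with $\|y\|_{TV}\le4\|y\|_1$. □

**Lemma 4.2.** *Every minimizer of $F$ equals $u^*$ on $\Omega$. Moreover, $|u_\mu-u^*|\le C\mu$ on $\Omega'$.*

*Proof.* We treat a minimizer of $F$ as the case $\mu=0$, $w=u$. In both cases $q+s=0$ and $|u-w|\le C\mu$ at each pixel. On $\Omega'$ we have $q(w-g)=\lambda|w-g|$. On the chain we have $(q+\lambda)w\ge0$, because $q=-\lambda$ when $w<1$. Hence
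$$\langle q,\hat y\rangle\ge\lambda\|y\|_1-\lambda\sum_{i=1}^du(P_i)-C\mu .$$
Adding (4.2) gives $(\lambda-2)\|y\|_1+\sum D_a\le C\mu$. This proves the second assertion.

If $\mu=0$, then $y=0$ and every $D_a$ vanishes. Let $1\le i\le d$, and suppose that $u=u^*$ at $P_{i-1}$, as is true for $i=1$. If $u(P_i)\ne0$, then $D_{Z_{i-1}}=u(P_i)^2/|\nabla u(Z_{i-1})|>0$, a contradiction. By induction, $u=0$ on the chain. □

### 4.2. A Bound for Consecutive Iterations.

We first record some local estimates. Suppose that $|u-u^*|\le E$ on $\Omega$, with $E$ small, and that $p$ is attached to $u$. Then $|p-p^*|\le CE$ at inner pixels where $\nabla u^*\ne0$. Write
$$p(Z_i)=(t_i,1-r_i),\qquad z_i=|\nabla u(Z_i)|,\qquad\sigma_i=\lambda-1+p^x(P_i)+p^y(P_i).$$
By attachment,

$$u(P_{i+1})-u(Z_i)=z_it_i,\qquad u(P_i)-u(Z_i)=z_i(1-r_i)\qquad(0\le i\le d).\tag{4.4}$$

Let $\rho_0=|p-p^*|(Z_0)$, so that $\rho_0\le CE$. For $1\le i\le d$, let $\rho_i$ be the larger of the values of $|p-p^*|$ at $Z_i$ and $P_i$. Then $|t_i|\le\rho_i$, and

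$$s(P_i)-\lambda=t_{i-1}-r_i-\sigma_i,\qquad\rho_i^2\le2(r_i+\sigma_i)+CE\qquad(1\le i\le d).\tag{4.5}$$

The identity is (2.1). For the inequality, use $|p-p^*|^2\le2-2\langle p,p^*\rangle$. The right side equals $2r_i$ at $Z_i$, and it equals $\sqrt2\,\sigma_i$ at $P_i$ if $\kappa=0$. If $\kappa>0$, then $\nabla u^*(P_i)\ne0$, so both $|p-p^*|(P_i)$ and $|\sigma_i|$ are at most $CE$.

At the four pixels $Z_d-e_1$, $Z_d-e_2$, $T-e_2$ and $T$, the gradient of $u^*$ is respectively $(-1,-1)$, $(1,0)$, $(0,-1)$ and $(1,-\kappa\omega^d)$. Therefore (2.1) gives
$$s(T)\le t_d-1.98+CE,\qquad s(Z_d)\ge-t_d-1-1/\sqrt2-CE .$$
For small $E$ it follows that

$$s(T)\le-\tfrac12,\qquad s(Z_d)-s(T)\ge\tfrac14-2t_d.\tag{4.6}$$

Since $H=I$, formula (2.2) now reads

$$f^{(n+1)}=\frac{w^{(n)}+\alpha u^{(n)}}{1+\alpha}=f^{(n)}-h_n(q^{(n)}+s^{(n)}),\qquad h_n=\frac{\mu_n}{1+\alpha}.\tag{4.7}$$

**Lemma 4.3.** *Consider any run of the algorithm and integers $K,\ell\ge1$. Put $\tau=\sum_{n=K}^{K+\ell-1}h_n$ and*
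$$E=\max_{K\le n\le K+\ell}\Big(\mu_n+\max_\Omega|u^{(n)}-u^*|\Big).$$
*Then $E\ge c\,\ell^{-\theta_d}\min(\tau,1)$.*

*Proof.* Let $\varepsilon=E/\min(\tau,1)$. We may assume that $\varepsilon$ is below a small constant, since otherwise the claim is immediate. Then $E\le\varepsilon$ is small. On $\Omega$, the images $f^{(n)}$ and $w^{(n)}$ are within $CE$ of $u^*$, so $q^{(n)}=-\lambda$ on the chain.

Give iteration $n\in[K,K+\ell-1]$ the weight $h_n/\tau$, and write $\operatorname{Av}$ for the weighted average. We show that a fixed share of the weight is carried by iterations with very small weights.

(a) *The field $p$ is usually close to $p^*$.* Summing (4.7) gives $|\operatorname{Av}(s(P_i)-\lambda)|\le C\varepsilon$. By (4.5), $\operatorname{Av}\rho_i^2\le2\operatorname{Av}\rho_{i-1}+C\varepsilon$. Induction and the Cauchy–Schwarz inequality yield $\operatorname{Av}\rho_i\le C\varepsilon^{2^{-i}}$.

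Call an iteration *regular* if $\rho_i\le L\varepsilon^{2^{-i}}$ for $1\le i\le d$. By Markov's inequality, the other iterations have total weight at most $C/L$. The constant $L$ is fixed in (b), and the bound on $\varepsilon$ is chosen after $L$.

(b) *The error off the chain is often $O(\mu_n)$.* Let $y_n$ be the restriction of $f^{(n)}-g$ to $\Omega'$, and put $m_n=\|y_n\|_2$ and $b=(\lambda-2)/2$. By (4.7), $m_{n+1}\le m_n+C_1h_n$ at every iteration.

At a regular iteration, $4\rho\le b$. Step 2 gives $\langle q^{(n)},y_n\rangle\ge\lambda\|y_n\|_1-Ch_n$. Together with (4.3) and Step 3, this gives
$$\langle q^{(n)}+s^{(n)},y_n\rangle\ge bm_n-Ch_n,\qquad m_{n+1}^2\le m_n^2-2bh_nm_n+Ch_n^2 .$$
Hence there is a constant $C_2$ such that $m_{n+1}\le m_n-bh_n/2$ at every regular iteration with $m_n\ge C_2h_n$. Let $\pi$ be the total weight of these iterations. Summation gives
$$-C\varepsilon\le(m_{K+\ell}-m_K)/\tau\le-b\pi/2+C_1(1-\pi).$$
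Thus $1-\pi\ge c_1>0$, with $c_1$ independent of $L$. Fix $L$ so that the irregular iterations have weight at most $c_1/3$. The regular iterations with $m_n<C_2h_n$ then have weight at least $2c_1/3$.

(c) *The pixels $T$ and $Z_d$ are usually separated.* Put
$$\delta_n=f^{(n)}(T)-f^{(n)}(Z_d),\qquad\Delta_n=u^{(n)}(T)-u^{(n)}(Z_d).$$
By Step 3 and (4.6),

$$\Delta_n\ge\delta_n+\frac{\mu_n}{\alpha}\Big(\frac14-2t_d\Big).\tag{4.8}$$

If $\Delta_n<0$, then $t_d<0$ by (4.4). So in all cases $\Delta_n\ge\min(0,\delta_n+\mu_n/(4\alpha))$. Soft thresholding is monotone and nonexpansive, and $g(T)=g(Z_d)$. Hence $w^{(n)}(T)-w^{(n)}(Z_d)\ge\min(0,\delta_n)$.

By (4.7), the negative part of $\delta_n$ never increases. It drops by at least $h_n/16$ whenever $\delta_n\le-\mu_n/(16\alpha)$. Since $|\delta_K|\le CE$, these iterations have total weight at most $C\varepsilon\le c_1/3$. At every other regular iteration, $|t_d|\le1/16$, and (4.8) gives $\Delta_n\ge\mu_n/(16\alpha)$.

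(d) *Conclusion.* Iterations of total weight at least $c_1/3$ are regular and satisfy both $m_n<C_2h_n$ and $\Delta_n\ge\mu_n/(16\alpha)$. Consider one of them. We have $|u^{(n)}(Z_i)|\le C\mu_n$, $1-r_i\ge1/2$ and $z_0\le2$. By (4.4), $z_{i+1}\le2z_i\rho_i+C\mu_n$ for $0\le i<d$. Therefore
$$\frac{\mu_n}{16\alpha}\le\Delta_n\le z_d\rho_d\le C\rho_0\rho_1\cdots\rho_d+C\mu_n\rho_d .$$
The last term can be absorbed on the left, because $\rho_d$ is small. Since $\rho_0\le CE\le C\tau\varepsilon$, we obtain
$$h_n/\tau\le C\varepsilon^{1+2^{-1}+\dots+2^{-d}}=C\varepsilon^{1/\theta_d}.$$
There are at most $\ell$ such iterations, so $c_1/3\le C\ell\varepsilon^{1/\theta_d}$. This is the claim. □

### 4.3. The Splitting Error and the Continuation Scheme.

**Theorem 4.4.** *Let $H=I$, $2<\lambda\le1+\sqrt2$ and $d\ge1$, and let $g$ contain $g_d$ as a patch. Then*
$$\max_\Omega|u_\mu-u^*|\asymp\mu^{\theta_d}\qquad(\mu\to0).$$
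*Moreover, $\operatorname{dist}(u_\mu,S)\ge c\mu^{\theta_d}$ for $\mu\le\mu_0$, where $c$ and $\mu_0$ depend only on $d,\lambda,\alpha$. For $g=g_d$, the ℓ1-TV minimizer is unique and the splitting error has exact order $\mu^{\theta_d}$.*

*Proof.* Apply Lemma 4.3 to the constant run at a minimizer of (1.2), with $\ell=\lceil(1+\alpha)/\mu\rceil$. It gives $\mu+\max_\Omega|u_\mu-u^*|\ge c\mu^{\theta_d}$ for $\mu\le1$. Since $\theta_d<1$, this and Lemma 4.2 prove the lower bounds. Uniqueness for $g=g_d$ is also contained in Lemma 4.2.

For the upper bound, fix $g$ and put $x_i=u_\mu(P_i)$. By Theorem 3.4 and Lemma 4.2, $u_\mu\to u^*$ on $\Omega$, and the error on $\Omega'$ is $O(\mu)$. For small $\mu$ we have $s(P_i)=-q(P_i)=\lambda$. So (4.5) gives $t_{i-1}=r_i+\sigma_i$, and inductively $\rho_i\to0$. By (4.4),
$$x_i\ge-C\mu\quad(1\le i\le d+1),\qquad|x_{i+1}|\le|x_i|+C\mu\quad(1\le i\le d).$$
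It remains to show that $x:=x_1$ is at most $C\mu^{\theta_d}$.

Suppose not. Then along a sequence $\mu\to0$ we have $x>0$, $x\to0$ and $\mu=o(x^{2-2^{-d}})$. We show by induction that

$$t_i\ge cx^{2^{-i}},\qquad x_{i+1}\ge cx^{2-2^{-i}}\qquad(0\le i\le d).\tag{4.9}$$

For $i=0$ this follows from (4.4). Assume it for $i-1$. Then $\mu/x_i=o(x^{2^{-i}})$. We bound $\sigma_i$ in the two cases.

* If $\kappa=0$, then $\nabla u_\mu(P_i)=-x_i(1,1)+O(\mu)$. Its angle with $p^*(P_i)$ is $O(\mu/x_i)$, so $\sigma_i=O(\mu^2/x_i^2)$.
* If $\kappa>0$, the convex function $\xi\mapsto|\nabla u^*(P_i)-\xi(1,1)|$ has slope $\lambda-1$ at $0$. Its slope at $x_i>0$ is $\lambda-1-\sigma_i+O(\mu)$. Hence $\sigma_i\le C\mu$.

In both cases $r_i=t_{i-1}-\sigma_i\ge cx^{2^{1-i}}$. Also $z_i\ge x_i/2>0$, so $|p(Z_i)|=1$ and $t_i^2=r_i(2-r_i)\ge r_i$. Thus $|t_i|\ge cx^{2^{-i}}$, and
$$|x_{i+1}-u_\mu(Z_i)|=z_i|t_i|\ge cx^{2-2^{-i}} .$$
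The right side dominates $\mu$. Since $x_{i+1}\ge-C\mu$, we must have $t_i>0$, and (4.9) follows.

For $i=d$, (4.9) contradicts $u_\mu(T)=O(\mu)$. □

**Theorem 4.5.** *Let $H,\lambda,d,g$ be as in Theorem 4.4. For every initial guess and every schedule with $\sum\mu_n=\infty$,*
$$\limsup_{n\to\infty}\ n^{\theta_d}(\log n)^2\operatorname{dist}(u^{(n)},S)=\infty .$$

*Proof.* Suppose not, and put $\varepsilon_n=n^{-\theta_d}(\log n)^{-2}$. By Lemma 4.2, $\max_\Omega|u^{(n)}-u^*|=O(\varepsilon_n)$.

Let $b_n$ be the negative part of $f^{(n)}(T)$. Since $g(T)=0$, Step 2 gives $w^{(n)}(T)\ge-b_n$. By (4.7), $b_{n+1}\le b_n/(1+\alpha)+O(\varepsilon_n)$, and so $b_n=O(\varepsilon_n)$. For large $n$, Step 3 and (4.6) give
$$\frac{\mu_n}{2\alpha}\le u^{(n)}(T)-f^{(n)}(T)\le|u^{(n)}(T)|+b_n=O(\varepsilon_n).$$
Now apply Lemma 4.3 with $K=\ell=2^j$. It yields $\min(\tau,1)=O(j^{-2})$. Summing over $j$ gives $\sum\mu_n<\infty$, a contradiction. □

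**Remark 1.** If $\sum\mu_n<\infty$, then (2.2) confines the iterates to a ball of fixed radius about $f^{(1)}$. Such a schedule fails to converge to $S$ from distant initial guesses. Hence no prescribed schedule achieves $O(n^{-1/2-\delta})$, for any $\delta>0$, on all images and from all initial guesses. The exponent in Theorem 3.5 is optimal.

By Theorem 3.4, noise with a density on $\mathbb R^{N^2}$ gives splitting error $O(\mu)$ almost surely. Salt-and-pepper noise can behave differently.

**Corollary 4.6.** *Let $H=I$, $\lambda=1+\sqrt2$, $\delta>0$ and $0<\nu\le1$. In an arbitrary $N\times N$ image, set each pixel independently to $0$ with probability $\nu/2$ and to $1$ with probability $\nu/2$. There are $c,\mu_0>0$, depending only on $\delta$ and $\alpha$, such that with probability tending to one as $N\to\infty$,*
$$\operatorname{dist}(u_\mu,S)\ge c\mu^{1/2+\delta}\qquad\text{for all }0<\mu\le\mu_0 .$$

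*Proof.* Choose $d\ge1$ with $\theta_d\le1/2+\delta$. The image contains $\lfloor N/(d+9)\rfloor^2$ disjoint squares of side $d+9$. Each of them independently equals $g_d$ with probability at least $(\nu/2)^{(d+9)^2}$. Theorem 4.4 applies as soon as one of them does. □

## 5. Concluding Remarks.

For a problem with a unique ℓ1-TV minimizer, the orders of the splitting error below one are exactly $2/3,4/7,8/15,\dots$, and binary images attain all of them. The bound $O(\sqrt\mu)$ therefore has the best exponent that holds for all images. The best such exponent for continuation in $\mu$ is also $1/2$, up to a logarithmic factor.

The examples have $H=I$ and $2<\lambda\le1+\sqrt2$. We have not determined which orders occur for a prescribed Gaussian blur or for other values of $\lambda$. For images of side $N\ge10$, the largest possible $d$ lies between $N-9$ and $3N^2-1$, and its true growth is open. Finally, Theorem 4.5 concerns the iteration of Section 2, and it does not cover methods with multiplier updates or momentum.
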